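# Over-specifying Tensor Mixtures with Heterogeneous Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixtures of tensor normal distributions with CP low-rank means and unknown, component-specific separable covariances, fitted with too many components. In an ordinary location-scale Gaussian mixture, every surplus component slows parameter estimation further. We show that for tensors of order at least three this deterioration stops. Up to logarithms, and for any number of fitted components, maximum likelihood converges at rate $n^{-1/4}$ when the rank is correctly specified. When the rank is also too large, but at most a fixed fraction of the mode dimensions, the rate is $n^{-1/8}$ for order at least four and $n^{-1/16}$ for order three. All three exponents are matched by two-point lower bounds, and for matrices no such limit exists. The proofs determine the lowest degree at which a polynomial that is harmonic in every mode can be positive on low-rank tensors.

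**Keywords:** harmonic polynomials; over-specified mixtures; separable covariance; tensor clustering; Wasserstein distance.

## 1 Introduction

Samples of tensors, such as the connectivity arrays recorded in brain imaging, often come from several subpopulations. Cai, Zhang and Sun (2021) model such data by a tensor normal mixture in which each component has its own CP low-rank mean and its own separable covariance. A fit requires the number of components $K$ and the rank $R$. Neither is known in practice, and a cautious analyst will take both too large.

In this paper, we ask what this caution costs. Cai et al. treat a simplified case, in which the data are pure noise with known isotropic covariance and the fit has two opposite rank-one means. For equal weights, their error bound is close to $(\sum_m d_m/n)^{1/4}$. That case leaves out the unknown heterogeneous covariances that distinguish their model. These matter, because a spread in the fitted means can be hidden by shrinking the fitted covariances.

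For vector data, this effect is now well understood. Strongly identifiable mixtures have pointwise rate $n^{-1/4}$ under over-specification (Chen, 1995; Heinrich and Kahn, 2018). Location-scale Gaussian mixtures are not strongly identifiable, and Ho and Nguyen (2016) tied their rate to a system of polynomial equations. Zhang and Zhang (2026) solved that system: $L$ surplus components give the rate $n^{-1/(4L+4)}$. Nguyen et al. (2026) obtained multivariate, separation-dependent versions.

Restricting the covariance can help. For a symmetric two-component fit with unknown isotropic variance, Dwivedi et al. (2020) found the rate $n^{-1/8}$ on the line but $n^{-1/4}$ in higher dimensions. The reason, also noted by Bui (2026), is that a few means cannot imitate a covariance change of high rank. This protection ends once there are enough components.

We show that low-rank means and separable covariances together give a protection that does not end. The rate stays no worse than $n^{-1/8}$ for tensors of order at least four, however many components are fitted. For order three the corresponding limit is $n^{-1/16}$, and we construct mixtures that attain it. We also find the exact number of surplus components at which the slowdown begins. In the null setting of Cai et al., we allow infinitely many components. We know of no earlier results of this kind for tensor mixtures.

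Sections 2 and 3 describe the model and the estimator. Section 4 gives the main results, Section 5 treats small and infinite numbers of surplus components, and Section 6 discusses limitations. Proofs are in the supplement.

## 2 Model and problem

### 2.1 Notation and tensor algebra

Fix an order $M\ge2$ and dimensions $d_1\ge\dots\ge d_M=d_{\min}\ge2$. Put
$$d=\prod_m d_m,\qquad q=d/d_1 .$$
We identify $\mathbb R^{d_1}\otimes\dots\otimes\mathbb R^{d_M}$ with $\mathbb R^d$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The mode-$m$ unfolding of $x$ is $x_{(m)}$. For a $d\times d$ matrix $A$, $\operatorname{tr}_mA$ is its partial trace over mode $m$.

Let $\mathcal C_R$ be the closure of the set of tensors of CP rank at most $R$. For a unit vector $a\in\mathbb R^{d_m}$, the tensors $a\otimes v$, with $a$ in mode $m$ and $v$ arbitrary, form a *slice*. Every slice has dimension at least $q$.

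Let $\mathcal S$ be the linear space of Kronecker sums $\sum_m I\otimes\dots\otimes B_m\otimes\dots\otimes I$ with symmetric $B_m$. The separable covariances $\Sigma_1\otimes\dots\otimes\Sigma_M$ are exactly the matrices $e^S$ with $S\in\mathcal S$.

### 2.2 Over-specified heterogeneous tensor mixture model

For $R\ge1$ and $B>1$, let
$$\Theta=\{(U,\Sigma):\ U\in\mathcal C_R,\ \|U\|\le B,\ \Sigma\text{ separable},\ B^{-1}I\preceq\Sigma\preceq BI\}.$$
Write $f_\theta$ for the $N(U,\Sigma)$ density and $p_G=\int f_\theta\,dG(\theta)$. Let $\mathcal G_K$ be the set of probability measures on $\Theta$ with at most $K$ atoms. We observe $n$ independent tensors from $p_{G^*}$, where
$$G^*=\sum_{k=1}^{K^*}\pi_k^*\,\delta_{(U_k^*,\Sigma_k^*)}.$$
The two kinds of over-specification are measured by
$$L=K-K^*\ge1,\qquad R_+=R-\min_k\operatorname{rank}(U_k^*).$$
Constants in $\lesssim$ may depend on $\Theta$, $G^*$ and $K$.

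## 3 Likelihood estimation

Let $\hat G\in\mathcal G_K$ be any estimator whose likelihood is at least that of $G^*$, for example the maximum likelihood estimator. Put $h(G)=\|\sqrt{p_G}-\sqrt{p_{G^*}}\|_{L^2}$, and let $W_r$ be the $r$-Wasserstein distance on $\Theta$. The fitted density converges at a nearly parametric rate, so the parameter rate is governed by the exponent
$$\bar r(K)=\inf\{r\ge1:\ W_r^r(G,G^*)\lesssim h(G)\text{ on }\mathcal G_K\}.$$
This is a version of the singularity level of Ho and Nguyen (2019).

Our upper bounds use a finer loss of the type introduced by Manole and Ho (2022). Let $A_k\subset\Theta$ be the Voronoi cells of the true atoms, and for $r\ge2$ set
$$D_r(G)=\sum_k\Big[|G(A_k)-\pi_k^*|+\int_{A_k}\big\{\|U-U_k^*\|^r+\|\Sigma-\Sigma_k^*\|^{\max(2,r/2)}\big\}\,dG\Big].$$
Moving the mass of each cell to its center shows that $W_r^r\lesssim D_r$. Hence $\bar r(K)\le r$ follows from the inverse bound
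$$D_r(G)\lesssim h(G)\qquad\text{for all }G\in\mathcal G_K.\tag{1}$$

## 4 Theoretical analysis

The first condition is assumed throughout. The other two are used only where stated.

**Condition 1.** The true atoms are distinct and have positive weights. Their means have CP rank at most $R$, and they satisfy the bounds involving $B$ strictly.

**Condition 2 (Correct rank).** We have $R<d_{\min}$, and every $U_k^*$ has at least two unfoldings of rank $R$.

This holds when $R<d_{\min}$ and each true mean has $R$ CP terms whose factors are linearly independent in every mode.

**Condition 3 (Low rank).** We have $d_{\min}\ge128R$ if $M=3$, and $d_{\min}\ge8MR$ if $M\ge4$.

This condition asks nothing further of the true means.

### 4.1 Upper bounds for every number of components

**Theorem 1.** *Let $M\ge3$. For every $K>K^*$, the bound (1) holds with*

*(a) $r=2$ under Condition 2;*

*(b) $r=4$ if $R=1$, or if $M\ge4$ and Condition 3 holds;*

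*(c) $r=8$ if $M=3$ and Condition 3 holds.*

The exponents do not depend on $K$, in contrast with the exponent $2L+2$ for unrestricted Gaussian mixtures.

### 4.2 Proof outline and key technical challenges

For a symmetric matrix $S$, write $\partial_S=\sum_{i,j}S_{ij}\partial_i\partial_j$. Call a polynomial $H$ *harmonic* if $\partial_SH=0$ for every $S\in\mathcal S$. The Hermite moment associated with $H$ ignores covariance changes in the directions $\mathcal S$. If $H$ is also positive on nonzero low-rank tensors, then all displaced means push this moment the same way, and no number of components can cancel the effect.

We build $H$ from graph invariants, which contract copies of a tensor along the edges of a graph (see Carrozza and Tanasa, 2016). Our construction needs a graph in which no two vertices are joined in $M-1$ or more modes. For $M\ge4$, four vertices suffice. For $M=3$, the graph must be simple and 3-regular. The three such graphs with at most six vertices all vanish at one tensor of rank at most 15, so we need the cube, which has eight vertices.

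The harmonic correction uses the inverse Gram matrix of Weingarten calculus (Collins and Śniady, 2006), applied to tensor inference by Kunisky, Moore and Wein (2024). We control it with the iterated Cauchy–Schwarz argument of Gowers (2001).

### 4.3 Lower bounds and estimation rates

**Theorem 2.** *In each case below there are $G_\epsilon\in\mathcal G_K$ with $W_1(G_\epsilon,G^*)\gtrsim\epsilon$ and $h(G_\epsilon)\lesssim\epsilon^r$ as $\epsilon\to0$. In particular, $\bar r(K)\ge r$.*

*(a) $r=2$, always.*

*(b) $r=4$, if $R_+\ge1$ and $L\ge2q-1$.*

*(c) For $M=3$ and all large $K$: $r=6$ if $R_+\ge4$, and $r=8$ if $R_+\ge15$.*

*(d) Any given $r$, for all large $K$, if $M=2$, or if $M=3$ and $R_+\ge d_{\min}$.*

Thus each exponent in Theorem 1 is attained. Part (d) shows that Theorem 1 fails for matrices. It also shows that, for order three, Condition 3 is necessary up to its constant.

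**Corollary 1.** *Whenever (1) holds,*
$$D_r(\hat G)=O_P\{(\log n/n)^{1/2}\},\qquad W_r(\hat G,G^*)=O_P\{(\log n/n)^{1/(2r)}\}.$$
*In each case of Theorem 2, there are $G_n\in\mathcal G_K$ such that no estimator has $W_1$ error $o_P(n^{-1/(2r)})$ under both $G^*$ and $G_n$.*

## 5 Few and infinitely many surplus components

### 5.1 Onset of the slowdown

**Theorem 3.** *The bound (1) holds with $r=2$ if $L<q$, and with $r=3$ if $L=q$. If $R_+\ge1$, then $\bar r(K)=3$ for $L=q$, and $\bar r(K)\ge4$ for $L>q$.*

Theorems 1–3 give the following values of $\bar r(K)$.

| Setting | $L<q$ | $L=q$ | $L>q$ |
|---|---|---|---|
| $M\ge3$, Condition 2 | 2 | 2 | 2 |
| $M\ge3$, $R=R_+=1$ | 2 | 3 | 4 |
| $M\ge4$, Condition 3, $R_+\ge1$ | 2 | 3 | 4 |
| $M=3$, Condition 3, $R_+\ge15$ | 2 | 3 | in $[4,8]$, eventually 8 |
| $M=2$, $R_+\ge1$ | 2 | 3 | tends to $\infty$ |

For example, fit rank-one means to pure noise of size $10\times10\times10$. The exponent is 2 with up to 99 surplus components, 3 with 100, and 4 from then on.

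### 5.2 Nonparametric mixtures

In the null setting of Cai et al., the constant can also be freed from $K$. Write $\chi(G)^2=\int(p_G/p_{G^*}-1)^2p_{G^*}$.

**Theorem 4.** *Let $M=3$, $d_{\min}\ge6$, $R=1$ and $G^*=\delta_{(0,I)}$. Every probability measure $G$ on means of rank at most one and separable covariances, with arbitrary support, satisfies*
$$\int\big(\|U\|^4+\|\Sigma-I\|^2\big)\,dG\le300\,d\,\chi(G).$$
*Moreover, a likelihood maximizer $\hat G$ over all probability measures on $\Theta$ satisfies*
$$W_4(\hat G,G^*)=O_P\{n^{-1/8}(\log n)^{(d+1)/8}\}.$$

So the standard tensor normal distribution is not a nontrivial mixture within this family. The standard matrix normal distribution is one: take the mean $a\otimes v$ with $v\sim N(0,I/2)$, and the covariance $(I-aa^\top/2)\otimes I$.

## 6 Discussion

With a correct rank, any number of surplus components costs no more in the exponent than one does. Slower rates require at least $q$ surplus components as well as a failure of Condition 2.

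The results have limits. The dimensions are fixed, and only the inequality in Theorem 4 has an explicit constant. The upper bounds are pointwise in $G^*$ and concern fits of high likelihood, rather than the iterates of an algorithm. The lower bounds do not assert that maximum likelihood is that slow at $G^*$ itself. The construction for exponent 8 uses $O(d^6)$ atoms. Finally, for $M=3$, $R\ge2$ and $1\le R_+\le14$, we bound the limiting exponent but do not determine it.

# Supplementary Materials

Section A states the technical lemmas, Section B proves the main results, and Section C proves the lemmas.

## A Technical lemmas

**Local coordinates.** Fix a true atom $(U^*,\Sigma^*)$. Multiplication by $(\Sigma^*)^{-1/2}$ preserves ranks and separability, so near this atom we may assume $\Sigma^*=I$. Put
$$\mu=U-U^*\in\mathcal C_{2R},\qquad\Delta=\Sigma-I,\qquad\rho=\|\mu\|+\|\Delta\|^{1/2}.$$
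Then
$$\Delta=S+O(\|\Delta\|^2),\qquad S=\log\Sigma\in\mathcal S.\tag{A1}$$

With $\ell=t^\top\mu$ and $Q=t^\top\Delta t$, expand $e^{\ell+Q/2}=\sum_s\Phi_s/s!$, where $\Phi_s=\Phi_s(\mu,\Delta)$ is a form of degree $s$ in $t$. In particular,
$$\Phi_1=\ell,\quad\Phi_2=\ell^2+Q,\quad\Phi_3=\ell^3+3\ell Q,\quad\Phi_4=\ell^4+6\ell^2Q+3Q^2.$$
We have $\Phi_s(\lambda\mu,\lambda^2\Delta)=\lambda^s\Phi_s(\mu,\Delta)$. For a probability measure $\nu$ on pairs $(\mu,\Delta)$, write $m_s=E_\nu\Phi_s$.

On forms of degree $s$, the pairing $P(\partial)P'=P'(\partial)P$ is an inner product. Hence the linear functionals of $\Phi_s$ are exactly the functions
$$F_P(\mu,\Delta)=P(\partial_t)\Phi_s/s!=(e^{\partial_\Delta/2}P)(\mu),\tag{A2}$$
with $P$ a form of degree $s$. The Hermite polynomial $\psi_P=e^{-\partial_I/2}P$ has mean $F_P(\mu,\Delta)$ under $N(\mu,I+\Delta)$.

We say that the atom satisfies the *local bound of order $r$* if
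$$E_\nu\big\{\|\mu\|^r+\|\Delta\|^{\max(2,r/2)}\big\}\lesssim\sum_{s=1}^8\|m_s\|\tag{A3}$$
for all $\nu$ with at most $L+1$ atoms in some neighborhood of it in $\Theta$.

**Graph invariants.** Let $\mathcal V$ be a set of $2k$ vertices. For a perfect matching $\sigma$ of $\mathcal V$, let $\delta_\sigma\in(\mathbb R^p)^{\otimes\mathcal V}$ have entries $\prod_{\{v,w\}\in\sigma}1(i_v=i_w)$. Given one matching for each mode, $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_M)$, put
$$\Gamma_{\boldsymbol\sigma}(x)=\langle x^{\otimes\mathcal V},\delta_{\sigma_1}\otimes\dots\otimes\delta_{\sigma_M}\rangle .$$
This places a copy of $x$ at each vertex and contracts mode $m$ along $\sigma_m$. It is defined for tensors of any size and is invariant under modewise orthogonal maps.

**Lemma 1 (Reduction to moments).** *(a) If every true atom satisfies the local bound of order $r\in[2,8]$, then (1) holds.*

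*(b) Let $G$ arise from $G^*$ by spreading the mass of one atom according to a measure $\nu$ supported close to it. For each integer $r\ge2$ and real $p\ge1$,*
$$h(G)\lesssim\sum_{s=1}^{r-1}\|m_s\|+E_\nu\rho^r,\qquad W_p^p(G,G^*)\gtrsim E_\nu(\|\mu\|+\|\Delta\|)^p.$$

**Lemma 2.** *The local bound holds with $r=2$ if $L<q$, and with $r=3$ if $L=q$. It holds with $r=2$ for every $L$ if $M\ge3$, $R<d_{\min}$, and $U^*$ has two unfoldings of rank $R$.*

**Lemma 3 (Positive harmonic forms).** *Let $M\ge3$. Some harmonic quartic form is positive on $\mathcal C_1\setminus\{0\}$. Under Condition 3, some harmonic form is positive on $\mathcal C_{2R}\setminus\{0\}$, of degree 8 if $M=3$ and degree 4 if $M\ge4$.*

**Lemma 4 (No lower degree for order three).** *Let $M=3$, and let $(s_0,R_0)$ be $(4,4)$ or $(6,15)$. If $P$ is a form of even degree in $[2,s_0]$ and $F_P\ge0$ on $\mathcal C_{R_0}\times\mathcal S$, then $P=0$.*

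**Lemma 5.** *We have $h(\hat G)^2=O_P(\log n/n)$. For a likelihood maximizer over all probability measures on $\Theta$, $h(\hat G)^2=O_P\{(\log n)^{d+1}/n\}$.*

## B Proof of main results

### B1 Proof of Theorem 1

Part (a) follows from Lemmas 1(a) and 2.

For the other parts, suppose that all displacements $\mu$ at a true atom lie in a closed cone $\mathcal C$. Let $H$ be a harmonic form of degree $r\in\{4,8\}$ that is positive on $\mathcal C\setminus\{0\}$. Put $P_0(x)=\|x\|^r$ and $P=H+\delta P_0$.

By (A2), $F_H(\mu,S)=H(\mu)$ for $S\in\mathcal S$. Also, $F_{P_0}(0,S)$ is a positive multiple of $E(Z^\top SZ)^{r/2}$ with $Z\sim N(0,I)$. Since $r/2$ is even, this is positive for $S\ne0$.

Consider the compact set $\{\rho=1\}\cap(\mathcal C\times\mathcal S)$. On it, $F_{P_0}>0$ in a neighborhood of $\{\mu=0\}$, while $H(\mu)$ is bounded away from zero outside that neighborhood. So $F_P$ has a positive minimum on this set when $\delta>0$ is small.

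By (A1), the distance from $(\mu/\rho,\Delta/\rho^2)$ to this set tends to zero uniformly as $\rho\to0$. Homogeneity then gives $F_P(\mu,\Delta)\ge c\rho^r$ near the atom. Integrating, $E_\nu\rho^r\lesssim\|m_r\|$, which implies (A3).

Under Condition 3, apply this with $\mathcal C=\mathcal C_{2R}$ and Lemma 3. If $R=1$, apply it with $\mathcal C=\mathcal C_1$ at atoms with $U^*=0$. At the remaining atoms, Lemma 2 gives the local bound of order 2, and hence of order 4. Lemma 1(a) completes the proof. ∎

### B2 Proof of Theorem 2

We use Lemma 1(b) at an atom whose mean has the smallest rank.

*(a)* Put equal masses at $(0,\pm\epsilon I)$. Then $m_1=m_2=m_3=0$ and $E\rho^4\lesssim\epsilon^2$.

*(b) and (d).* We adapt the covariance compensation of Wu and Yang (2020). For a unit vector $a\in\mathbb R^{d_1}$, a random $v\in\bigotimes_{m\ge2}\mathbb R^{d_m}=\mathbb R^q$ and a small constant $\gamma>0$, take
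$$\mu=a\otimes v,\qquad\Delta=-\gamma\,aa^\top\otimes I_q.\tag{B1}$$
Then $I+\Delta$ is separable. If the moments of $v$ agree with those of $N(0,\gamma I_q)$ in degrees below $r$, then $m_1=\dots=m_{r-1}=0$.

For (b), let $v$ be uniform on the $2q$ rank-one tensors $\pm\epsilon e_i$, where $(e_i)$ is the standard basis, and let $\gamma=\epsilon^2/q$.

For (d), let $\gamma=\epsilon^2$, and let $v/\epsilon$ follow a product Gauss–Hermite rule of sufficiently high order. It remains to check the ranks. If $M=3$, then $\mu$ has rank at most $d_{\min}\le R_+$. If $M=2$, choose $a$ in the column space of $U^*$, or arbitrarily if $U^*=0$. Then $U^*+\mu$ has rank at most $R$.

*(c)* Take $(s_0,R_0)$ as in Lemma 4, with $R_0\le R_+$. Let $\Psi=(\Phi_2,\Phi_4,\dots,\Phi_{s_0})$, evaluated on pairs with $\operatorname{rank}(\mu)\le R_0$, $\mu\ne0$ and $S\in\mathcal S$.

We claim that zero is interior to the convex hull of the image of $\Psi$. Otherwise a separating functional gives a nonzero sum $P$ of forms of degrees $2,4,\dots,s_0$ with $F_P\ge0$ on these pairs. By continuity, $F_P\ge0$ on $\mathcal C_{R_0}\times\mathcal S$. Rescaling to $(\lambda\mu,\lambda^2S)$ with $\lambda\to\infty$ shows that the top nonzero form in $P$ has the same property. This contradicts Lemma 4.

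By Steinitz's theorem, zero is then interior to the convex hull of $O(d^6)$ points $\Psi(\mu_j,S_j)$. For small $\epsilon$, this remains true when $S_j$ is replaced by $\epsilon^{-2}\Delta_j$, where $\Delta_j=e^{\epsilon^2S_j}-I$. Let $w_j$ be the resulting convex weights, and put mass $w_j/2$ at each of $(\pm\epsilon\mu_j,\Delta_j)$.

These parameters lie in $\Theta$. The odd $m_s$ vanish by symmetry, and the even ones vanish up to degree $s_0$ by homogeneity. Hence $h\lesssim\epsilon^{s_0+2}$, while $W_1\gtrsim\epsilon\min_j\|\mu_j\|$. ∎

### B3 Proof of Corollary 1

The upper bounds follow from (1) and Lemma 5. For the lower bound, take $G_n=G_\epsilon$ with $\epsilon=cn^{-1/(2r)}$. The total variation distance between the two sample laws is at most $\sqrt n\,h(G_n)$, which is at most $1/2$ for small $c$. So under one of the two laws, any estimator errs by at least $W_1(G_n,G^*)/2$ with probability at least $1/4$. ∎

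### B4 Proof of Theorem 3

The upper bounds follow from Lemmas 1(a) and 2. For the lower bounds we use (B1), with $Ev=0$ and with every value of $v$ of rank one.

*Case $L=q$.* Put mass $\epsilon$ at each $\epsilon e_i$. Put the remaining mass at $-\epsilon^2\mathbf 1/(1-q\epsilon)$, where $\mathbf 1$ is the all-ones tensor, and let $\gamma=\epsilon^3$. Then $m_1=0$, while $m_2$ and $E\rho^3$ are $O(\epsilon^4)$. Thus $h\lesssim\epsilon^4$ and $W_p^p\gtrsim\epsilon^{p+1}$, which forces $\bar r\ge3$.

*Case $L>q$.* Let $\gamma=\epsilon^{2M+2}$. For $i=(i_2,\dots,i_M)$, let $|i|$ count the coordinates different from 1, and write $e=e_{(1,\dots,1)}$. Place

- mass $2\gamma/(3\epsilon^2)$ at $\epsilon e$;
- mass $\gamma/(12\epsilon^2)$ at $-2\epsilon e$;
- mass $\gamma/(4\epsilon^{2+2|i|})$ at $2\epsilon^{1+|i|}e_i$, for each $i$ with $|i|\ge1$.

These $q+1$ atoms have total mass $w=O(\epsilon^2)$ and second moment $\gamma I_q$. Their third moment is $O(\gamma\epsilon^2)$, because the first two contributions cancel. Their first moment is the rank-one tensor
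$$b=\frac{\gamma}{2\epsilon}\bigotimes_{m\ge2}(1,\epsilon^{-1},\dots,\epsilon^{-1}),\qquad\|b\|^2=O(\gamma\epsilon^2).$$
Put the remaining mass at $-b/(1-w)$. Then $m_1=0$, while $m_2$, $m_3$ and $E\rho^4$ are $O(\gamma\epsilon^2)$. Thus $h\lesssim\gamma\epsilon^2$ and $W_p^p\gtrsim\gamma\epsilon^{p-2}$, which forces $\bar r\ge4$. ∎

### B5 Proof of Theorem 4

Let $\Gamma$ be the tetrahedral invariant, given by the three distinct matchings of four vertices. Let $\mu=\omega\,\beta_1\otimes\beta_2\otimes\beta_3$ with unit factors, and put $A=\mu\mu^\top+\Sigma-I$. This matrix is invariant under transposition in any single mode. Since $\Phi_4=3(t^\top At)^2-2\ell^4$, summing over the three pairings of the vertices gives
$$F_\Gamma(\mu,\Delta)=\sum_{m=1}^3\|\operatorname{tr}_mA\|^2-2\omega^4.$$

Split $\mathbb R^{d_2}$ and $\mathbb R^{d_3}$ into the span of $\beta_m$ (index 1) and its orthogonal complement (index 2). This gives four blocks, of dimensions $n_{jk}$. Let $z_{jk}$ be the average diagonal entry of $\operatorname{tr}_1A$ on block $(j,k)$. By separability,
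$$z_{jk}=\omega^21(j=k=1)+d_1(y_{jk}-1),$$
where $y_{jk}>0$ and $y_{11}=y_{12}y_{21}/y_{22}$.

Truncating each of $y_{12}$, $y_{21}$ and $1/y_{22}$ at one shows that
$$1-y_{11}\le|1-y_{12}|+|1-y_{21}|+|1-y_{22}|.$$
Hence $\omega^2\le\sum|z_{jk}|$. By Cauchy–Schwarz,
$$\omega^4\le\Big(\sum n_{jk}^{-1}\Big)\Big(\sum n_{jk}z_{jk}^2\Big)\le\frac{d_2d_3}{(d_2-1)(d_3-1)}\|\operatorname{tr}_1A\|^2\le\frac{36}{25}\|\operatorname{tr}_1A\|^2.$$
The other modes are alike, so $F_\Gamma\ge\omega^4/12$.

For $P_0=\|x\|^4$, we have
$$F_{P_0}=(\operatorname{tr}A)^2+4\mu^\top\Delta\mu+2\|\Delta\|^2\ge\|\Delta\|^2-4\omega^4.$$
With $P=60\Gamma+P_0$, it follows that
$$\int(\|U\|^4+\|\Sigma-I\|^2)\,dG\le\int\psi_P\,(p_G-p_{G^*}).\tag{B2}$$
Fubini's theorem applies here if $\chi(G)<\infty$ or if $G$ has compact support.

The coefficient tensors of $\Gamma$ and $P_0$ both have norm $d$ before symmetrization. So $\psi_P$ has $L^2(p_{G^*})$ norm at most $61\sqrt{4!}\,d<300d$, which proves the first claim. On $\Theta$, the second moments of $\psi_P$ are uniformly bounded, so the right side of (B2) is $O\{h(G)\}$. Lemma 5 gives the second claim. ∎

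## C Proof of technical lemmas

### C1 Proof of Lemma 1

*(a)* Characteristic functions $\phi_j$ of distinct Gaussians are linearly independent over the polynomials. To see this, extend a relation analytically and put $t=-\mathrm i\lambda t_0$ with $t_0$ real and generic. As $\lambda\to\infty$, a single term dominates.

Suppose that $h(G_n)=o(D_n)$, where $D_n=D_r(G_n)>0$. Pass to a subsequence along which all weights and atoms converge. Since $h(G_n)\to0$, the limit is $G^*$. Group the atoms by their limits, and let $w_j$ be the mass of group $j$.

If the limit of group $j$ is not a true atom, then $w_j=O(D_n)$. Uniformly for $\|t\|\le1$, this group contributes $w_j\phi_j(t)+o(D_n)$ to the characteristic function.

The group at true atom $k$ has at most $L+1$ members. With $\nu_k$ its normalized measure, it contributes
$$w_k\phi_k(t)\Big\{1+\sum_{s=1}^8\frac{m_s(\nu_k)\big(\mathrm i(\Sigma_k^*)^{1/2}t\big)}{s!}\Big\}+O(E_{\nu_k}\rho^9).$$
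The remainder is $o(D_n)$ because $r\le8$.

The characteristic functions of $p_{G_n}$ and $p_{G^*}$ differ by at most $2h(G_n)$. By linear independence and equivalence of norms in finite dimension, the differences $w_k-\pi_k^*$, the forms $m_s(\nu_k)$ and the masses of the other groups are all $o(D_n)$. Then (A3) gives $D_n=o(D_n)$, a contradiction.

*(b)* The likelihood ratio of $N(\mu,I+\Delta)$ to $N(0,I)$ is bounded in $L^2\{N(0,I)\}$ for $\rho\le1/2$. Its Hermite component of degree $s$ is a fixed linear image of $\Phi_s$. By homogeneity and Parseval's identity, the components of degree at least $r$ have total norm $O(\rho^r)$.

Integrating over $\nu$ bounds the $\chi$-distance between $p_\nu$ and the true component. This distance dominates their Hellinger distance, which dominates $h(G)$ by convexity.

For the second bound, every coupling must move each atom of $\nu$ at least as far as the nearest true atom. ∎

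### C2 Proof of Lemma 2

Suppose that (A3) fails for some $r\in\{2,3\}$. Then there are measures $\nu$, with supports shrinking to the atom, for which the right side of (A3) is of smaller order than the left.

Write $\lambda_j=E\|\mu\|^j$. Averaging the inequality $\Phi_4\ge Q^2-4\ell^4$ over unit vectors $t$ gives $E\|\Delta\|^2\lesssim\|m_4\|+\lambda_4$. Therefore $\lambda_r>0$ and
$$E\|\Delta\|^2+\sum_{s=1}^8\|m_s\|=o(\lambda_r).\tag{C1}$$

Along a subsequence, $E\mu\mu^\top/\lambda_2$ converges to a matrix $N\succeq0$ of trace one. By (A1) and the bound on $m_2$, $N\in\mathcal S$. By the bound on $m_1$, $N$ is also the limit of $\operatorname{Cov}(\mu)/\lambda_2$, so $\operatorname{rank}N\le L$.

The smallest eigenvalue of a Kronecker sum is the sum of the smallest eigenvalues of its terms. After moving multiples of $I$ between terms, we may therefore take every term of $N$ positive semidefinite. Hence the range of $N$ contains a slice, say with factor $a$ in mode $m$.

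*Case $L<q$.* This is already a contradiction.

*Case of correct rank.* Choose a mode $m'\ne m$ in which $U^*_{(m')}$ has rank $R$. Let $u\ne0$ lie in its left kernel. Its right kernel has codimension $R$. The tensors on the modes other than $m'$ that have factor $a$ in mode $m$ form a space of dimension at least $d_{\min}>R$. So some such tensor $v\ne0$ lies in the right kernel.

Since $(U^*+\mu)_{(m')}$ has rank at most $R$, the Schur complement formula gives $u^\top\mu_{(m')}v=O(\|\mu\|^2)$. Thus $u\otimes v\in\ker N$. But $u\otimes v$ lies in the slice, and hence in the range of $N$, a contradiction.

*Case $L=q$ and $r=3$.* Now $\nu$ has exactly $q+1$ atoms, and the range of $N$ is one slice. Slices in different modes are not nested, so $qN$ is the orthogonal projection onto this slice.

Let $w_1$ be the smallest weight. Pass to a subsequence along which
$$w_j\to\bar w_j,\qquad(qw_j/\lambda_2)^{1/2}\mu_j\to y_j,\qquad(w_1/w_j)^{1/2}\to\kappa_j.$$
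Then $\sum_j y_jy_j^\top=qN$ and $\sum_j\bar w_j^{1/2}y_j=0$. The Gram matrix of the $y_j$ is thus a projection of rank $q$, and
$$\langle y_i,y_j\rangle=\delta_{ij}-(\bar w_i\bar w_j)^{1/2}.$$

Write $y_1=a\otimes x$. Choose a unit vector $b\perp a$ and a tensor $x'\perp x$ with $\|x'\|=\|x\|$. The complex tensor $t=(a+\mathrm ib)\otimes(x+\mathrm ix')$ satisfies $t^\top St=0$ for all $S\in\mathcal S$. By (A1) and (C1), $E(t^\top\mu)^3=o(\lambda_3)$. Divide by $(\lambda_2/q)^{3/2}w_1^{-1/2}\gtrsim\lambda_3$ to obtain
$$\sum_j\kappa_j(t^\top y_j)^3=0.$$

Here $t^\top y_j=\xi_j+\mathrm i\eta_j$, where $\xi_j=\langle y_1,y_j\rangle$, $\eta_1=0$, and $\xi_j\le0$ for $j>1$. Since $\kappa_j\bar w_j^{1/2}=\bar w_1^{1/2}$, the real part of the sum is
$$\sum_j\kappa_j(\xi_j^3-3\xi_j\eta_j^2)\ \ge\ \sum_j\kappa_j\xi_j^3=(1-\bar w_1)(1-2\bar w_1).$$
This is positive because $\bar w_1\le1/(q+1)\le1/3$, a contradiction. ∎

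### C3 Proof of Lemma 3

**Step 1: a criterion for harmonicity.** Call $\Lambda\in(\mathbb R^p)^{\otimes\mathcal V}$ *adapted* to a matching $\tau$ if its trace over every pair of vertices not in $\tau$ is zero. Suppose that no pair belongs to more than $M-2$ of the matchings $\tau_1,\dots,\tau_M$, and that each $\Lambda_m$ is adapted to $\tau_m$. We claim that
$$H(x)=\langle x^{\otimes\mathcal V},\Lambda_1\otimes\dots\otimes\Lambda_M\rangle$$
is harmonic.

Let $S\in\mathcal S$ act on mode $m$ alone. Each term of $\partial_SH$ replaces the copies of $x$ at two vertices by $S$. This pair is absent from at least two matchings, hence from some $\tau_{m'}$ with $m'\ne m$. In mode $m'$ the term takes the trace of $\Lambda_{m'}$ over this pair, so it vanishes.

**Step 2: rank one.** On four vertices, let $\tau_1,\tau_2,\tau_3$ be the three matchings, and let $\tau_m=\tau_3$ for $m>3$. The tensor
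$$\Lambda_m=(d_m+1)\delta_{\tau_m}-\sum_{\sigma\ne\tau_m}\delta_\sigma$$
is adapted to $\tau_m$, since each relevant trace equals $\{(d_m+1)-d_m-1\}I=0$. On $\mathcal C_1$, we get $H(x)=\|x\|^4\prod_m(d_m-1)$.

**Step 3: a dominant invariant.** Let $\mathcal V=\{0,1\}^g$, and let $\tau_m$ match vertices that differ only in coordinate $c(m)$.

- If $M=3$, take $g=3$ and $c(m)=m$.
- If $M\ge4$, take $g=2$, $c(1)=c(2)=1$, and $c(m)=2$ for $m\ge3$.

No pair belongs to more than $M-2$ of these matchings. Write $\Gamma=\Gamma_{\boldsymbol\tau}$. For $g=2$, $\Gamma(x)=\|XX^\top\|^2$, where $X$ is the unfolding with rows indexed by the first two modes. For $g=3$, with $X_a$ the matrix obtained by fixing the first index,
$$\Gamma(x)=\sum_{a,b,c,e}\{\operatorname{tr}(X_aX_b^\top X_cX_e^\top)\}^2.$$
In both cases $\Gamma(x)>0$ for $x\ne0$.

Now place different tensors $x_v$ at the vertices. The resulting contraction is the inner product of the contractions over two opposite faces of $\mathcal V$. Applying Cauchy–Schwarz once in each of the $g$ directions gives
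$$|\Gamma((x_v)_v)|\le\prod_v\Gamma(x_v)^{1/2^g}.\tag{C2}$$

A *switch* replaces two pairs $\{v,v'\},\{w,w'\}$ of a matching by $\{v,w\},\{v',w'\}$. Let $|\sigma,\tau|$ be the least number of switches leading from $\sigma$ to $\tau$. With $2k=2^g$, this metric equals $k$ minus the number of cycles of $\sigma\cup\tau$. We use the standard identities
$$\langle\delta_\sigma,\delta_\tau\rangle=p^{k-|\sigma,\tau|},\qquad\sum_\sigma z^{|\sigma,\tau|}=\prod_{j=1}^{k-1}(1+2jz).\tag{C3}$$

We claim that, for $x\in\mathcal C_{2R}$,
$$|\Gamma_{\boldsymbol\sigma}(x)|\le(2R)^{\sum_m|\sigma_m,\tau_m|}\,\Gamma(x).\tag{C4}$$
All unfoldings of $x$ have rank at most $2R$, so we may assume $x\in(\mathbb R^{2R})^{\otimes M}$. A Haar orthogonal matrix $O$ of size $2R$ satisfies $EO_{ij}O_{i'j'}=\delta_{ii'}\delta_{jj'}/(2R)$. Applying $O$ at the vertices $v,w$ of a matching tensor and averaging therefore performs a switch and divides by $2R$.

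Use an independent matrix for each switch needed in each mode. This writes $\Gamma_{\boldsymbol\sigma}(x)$ as the power of $2R$ in (C4) times $E\,\Gamma((x_v)_v)$, where every $x_v$ is a modewise orthogonal image of $x$. Then (C2) proves (C4).

**Step 4: the harmonic correction.** Let $N_m$ be the matrix indexed by matchings, with zero diagonal and off-diagonal entries $d_m^{-|\sigma,\sigma'|}$. Use the norm
$$\|w\|_*=\sum_\sigma|w(\sigma)|(2R)^{|\sigma,\tau_m|}.$$
By the triangle inequality and (C3), the operator norm of $N_m$ is at most
$$\eta=\prod_{j=1}^{k-1}(1+4jR/d_{\min})-1.$$
Condition 3 gives $\eta<1/5$ if $M=3$, and $\eta\le1/(2M)$ if $M\ge4$. In both cases $(1-\eta)^M>1/2$.

Put $w_m=(I+N_m)^{-1}1_{\tau_m}$ and $\Lambda_m=\sum_\sigma w_m(\sigma)\delta_\sigma$. By (C3), $\Lambda_m$ is orthogonal to $\delta_\sigma$ for all $\sigma\ne\tau_m$. Its trace over a pair not in $\tau_m$ is a combination of matching tensors on the remaining vertices, and is orthogonal to all of them. That trace is therefore zero. So $\Lambda_m$ is adapted, and $H$ is harmonic by Step 1.

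Finally, $\|w_m-1_{\tau_m}\|_*\le\eta/(1-\eta)$. For nonzero $x\in\mathcal C_{2R}$, (C4) gives
$$|H(x)-\Gamma(x)|\le\{(1-\eta)^{-M}-1\}\Gamma(x)<\Gamma(x).$$
Hence $H(x)>0$. ∎

### C4 Proof of Lemma 4

For a third-order tensor $T$ of any size, let $Y_T=(Z_1\otimes Z_2\otimes Z_3)T$, where the $Z_m$ are independent standard Gaussian matrices with $d_m$ rows. Then $\operatorname{rank}Y_T\le\operatorname{rank}T$. Wick's formula gives
$$E(t^\top Y_T)^{2k}=\sum_{\boldsymbol\sigma}\Gamma_{\boldsymbol\sigma}(T)\,\Gamma_{\boldsymbol\sigma}(t),\tag{C5}$$
where the sum runs over triples of matchings of $2k$ vertices.

**Step 1: harmonic forms.** We show that a harmonic form $H$ of degree $2k\in[2,s_0]$ that is nonnegative on $\mathcal C_{R_0}$ must be zero.

If two matchings share a pair, then $\Gamma_{\boldsymbol\sigma}(t)$ lies in the ideal generated by the entries of the matrices $t_{(m)}t_{(m)}^\top$. These entries have the form $t^\top St$ with $S\in\mathcal S$, so $H(\partial)\Gamma_{\boldsymbol\sigma}=\Gamma_{\boldsymbol\sigma}(\partial)H=0$.

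The remaining triples are proper 3-edge-colorings of simple 3-regular graphs. On at most six vertices, these graphs are the tetrahedron, the triangular prism and $K_{3,3}$. Each has a single coloring up to relabeling the vertices. Applying $H(\partial_t)$ to (C5) yields constants $\alpha,\beta$, independent of $T$, with
$$EH(Y_T)=\begin{cases}0,&k=1,\\ \alpha\,\Gamma_{\rm tet}(T),&k=2,\\ \alpha\,\Gamma_{\rm prism}(T)+\beta\,\Gamma_{3,3}(T),&k=3.\end{cases}\tag{C6}$$

Let $\zeta=(1,\mathrm i)$ and $T_1=(\zeta^{\otimes3}+\bar\zeta^{\otimes3})/2$. This is the real tensor of complex multiplication, which has rank 3. Since $\zeta^\top\zeta=0$ and $\zeta^\top\bar\zeta=2$, a graph invariant is positive at $T_1$ if the graph is bipartite, and zero otherwise.

Let $\varepsilon$ be the $3\times3\times3$ determinant tensor, which has rank at most 5 (Derksen, 2016). Up to sign, $\Gamma_{3,3}(\varepsilon)$ is a sum over $3\times3$ Latin squares of the product of their row and column signs. Exchanging two rows reverses this product, so $\Gamma_{3,3}(\varepsilon)=0$.

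Graph invariants are multiplicative under the modewise Kronecker product $\boxtimes$. Hence all three invariants vanish at $\varepsilon\boxtimes T_1$, which has rank at most 15.

Take $T_*=T_1$ if $s_0=4$, and $T_*=\varepsilon\boxtimes T_1$ if $s_0=6$. Then $EH(Y_{T_*})=0$. By nonnegativity and continuity, $H$ vanishes on every modewise linear image of $T_*$. Both $T_1$ and the $1\times1\times1$ tensor $1$ are subtensors of $T_*$, so (C6) is zero at both. This forces all coefficients in (C6) to vanish.

Now take $T$ to be the diagonal tensor with $s_0$ unit entries. Then $H(Y_T)\ge0$ has mean zero, so $H$ vanishes on all tensors of rank at most $s_0$. In particular, it vanishes on tensors with at most $s_0$ nonzero entries. Since $\deg H\le s_0$, we conclude that $H=0$.

**Step 2: reduction to one quartic case.** Suppose that $P\ne0$ has degree $2k$ and satisfies the hypothesis. Let $j\ge0$ be the largest integer with $\partial_S^jP\ne0$ for some $S\in\mathcal S$. By polarization, every $\partial_S^jP$ is harmonic. Letting $\lambda\to\infty$ in $F_P(\mu,\lambda S)\ge0$ shows that it is nonnegative on $\mathcal C_{R_0}$.

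Step 1 then forces $j=k$. So $c(S)=\partial_S^kP$ is a nonzero, nonnegative form of degree $k$ on $\mathcal S$. Its degree must be even, which leaves $k=2$.

**Step 3: excluding that case.** Let $\mu=Y_{T_1}$. We have $\|T_1\|^2=4$ and $(T_1)_{(m)}(T_1)_{(m)}^\top=2I$, so (C5) gives
$$E\ell^4=48\Big(\|t\|^4+\sum_m\|t_{(m)}t_{(m)}^\top\|^2\Big)=E(t^\top S't)^2.$$
Here $S'=\sqrt{48}\,(\xi I+\sum_mB_m)\in\mathcal S$. The variable $\xi$ is standard normal, and $B_m$ acts on mode $m$ as $(Z+Z^\top)/2$ for a standard Gaussian matrix $Z$. All these variables are independent. Polarizing, for symmetric matrices $A$ and $Y$,
$$3E(\mu^\top A\mu)(\mu^\top Y\mu)=E\langle S',A\rangle\langle S',Y\rangle+2\langle A,\mathcal LY\rangle,\qquad\mathcal LY=E(S'YS').\tag{C7}$$
For $Y\in\mathcal S$, direct calculation gives
$$\mathcal LY=48\Big\{Y+\tfrac12\sum_m\big(Y+I_{d_m}\otimes\operatorname{tr}_mY\big)\Big\}.$$
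Thus $\mathcal L$ maps $\mathcal S$ into itself and is positive definite there.

Let $\Pi$ be the orthogonal projection onto $\mathcal S$. Choose $S=-\Pi(\mu\mu^\top)$ and put $Y=\Pi(tt^\top)$, so that $Q=t^\top St=-\mu^\top Y\mu$. The right side of (C7) depends on $A$ only through $\Pi A$. Taking $A=tt^\top$ and $A=Y$ therefore gives
$$E\ell^2Q=-EQ^2,\qquad3EQ^2=E\ell^4+2\langle Y,\mathcal LY\rangle.$$
Consequently,
$$E\Phi_4(\mu,S)=E\ell^4-3EQ^2=-2\langle Y,\mathcal LY\rangle=-\sum_i(t^\top S_it)^2$$
for some basis $(S_i)$ of $\mathcal S$.

Applying $P(\partial_t)$ gives $24\,EF_P(\mu,S)=-\sum_ic(S_i)$. This is negative, because $c$ is a nonzero positive semidefinite quadratic form. That contradicts $F_P\ge0$. ∎

### C5 Proof of Lemma 5

We use the standard bracketing argument (Wong and Shen, 1995; Ghosal and van der Vaart, 2001). Suppose that there are functions $u_1,\dots,u_N$ such that every candidate density satisfies $p_G\le u_j$ and $\int(u_j-p_G)\le n^{-2}$ for some $j$. If $h(G)\ge\delta$, then
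$$\int(u_jp_{G^*})^{1/2}\le1-\delta^2/2+1/n.$$
Markov's inequality for $\prod_i(u_j/p_{G^*})^{1/2}(X_i)$ and a union bound give
$$\Pr\{h(\hat G)\ge\delta\}\le Ne^{1-n\delta^2/2}.$$

The densities $f_\theta$ and their parameter gradients have an integrable envelope on the convex hull of $\Theta$. A grid on weights and atoms therefore gives $\log N\le CK\log(nK)$ for $\mathcal G_K$, with $C$ free of $K$. This proves the first claim.

For unrestricted $G$, choose a ball $\|x\|^2\le C\log n$ outside which the envelope has integral at most $n^{-3}$. On this ball, Taylor expansion of the exponential approximates every $f_\theta$ within $n^{-3}$ by a polynomial in $x$ of degree $O(\log n)$. By Carathéodory's theorem, some $G'$ with $O(\log^dn)$ atoms has the same averaged polynomial as $G$. Then $|p_G-p_{G'}|$ is bounded by a function that does not depend on $G$ and has integral $o(n^{-2})$. The grid bound now gives $\log N=O(\log^{d+1}n)$. ∎
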